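# The Value of Late and Noisy Side Information for Switching Portfolios

Claude

*Autonomous unpublished manuscript*

***Abstract*—Competing with a portfolio that switches $k$ times in $n$ days costs $\ln N$ in log-wealth per switch, $N=n/k$, beyond the cost of learning the portfolios. This cost disappears if side information reveals each switch on time. We determine how much of it is recovered when the side information is late or noisy and prices form an arbitrary individual sequence. A report that is $D$ days late recovers $(\ln N)/(2D)$ per switch. Noisy state labels carrying $c$ nats of evidence per day recover $\sqrt{2c\ln N}$. When daily price moves are bounded, both laws are replaced by explicit formulas in a Rényi divergence. All four laws are proved with matching upper and lower bounds, including their constants. We also show that reweighting the transition paths of the usual switching portfolios cannot attain the laws for late reports.**

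***Index Terms*—Delay, minimax regret, portfolio, Rényi divergence, side information, switching, universal.**

## I. Introduction

Many sequential problems call for a convex combination of nonnegative outcomes at each step, with gains that multiply over time. An investor divides wealth among stocks, a language model interpolates between topic models, and an audio–visual recognizer weights its streams. In each case, the best combination changes when an underlying state changes.

The state is often reported, but seldom both promptly and accurately. Recessions are declared months after they begin, topic tags lag the text, and estimates of stream quality are noisy.

Kozat and Singer [1] split the regret of a switching portfolio into a parameter regret and a transition path regret. They also contrast two kinds of side information. In the setting of Cover and Ordentlich [2], the investor knows the state sequence and pays only the parameter regret. In their own setting, only the competitor knows it, and the investor pays both.

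We ask about the cases in between: *how much of the transition path regret does an imperfect report of the state remove?* It is not clear that a report even one day late removes any, since an unhedged investor can be ruined on that day.

## II. Portfolios With Imperfect Side Information

There are $m\ge2$ stocks. On day $t$ the investor sees a symbol $y[t]$ and chooses a portfolio $\hat b[t]$ in the simplex. The investor's wealth is then multiplied by $\hat b^T[t]x[t]$, where $x[t]\in\mathbb R_+^m\setminus\{0\}$.

The market has *range* $r\in(1,\infty)$ if $\max_jx_j[t]\le r\min_jx_j[t]$ for all $t$. We write $r=\infty$ for the unrestricted market of [1].

A transition path $\mathcal T$ is a sequence $1=t_0<t_1<\dots<t_{k+1}=n+1$. Its $i$th segment is $[t_{i-1},t_i)$, of length $\ell_i$. With $W_b[s,t)=\prod_{u=s}^{t-1}b^Tx[u]$, the regret on $\mathcal T$ is

$$R=\sum_{i=1}^{k+1}\max_{b\in\mathcal B}\ln W_b[t_{i-1},t_i)-\sum_{t=1}^n\ln\hat b^T[t]x[t].$$

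Here $\mathcal B$ is the class of all constant rebalanced portfolios (CRPs), and we put $\nu=m-1$. For $r<\infty$ we also allow $\mathcal B$ to be the pure strategies $e_1,\dots,e_m$, with $\nu=0$.

For $k\ge1$ and $N=n/k$, the regret without side information is, to first order,

$$R_0=(k+1)\frac\nu2\ln N+k\ln N.$$

We show that side information lowers this to $R_0-kS$, up to terms of lower order. Define

$$M_\alpha=\frac{r^\alpha+r^{1-\alpha}}{1+r},\qquad\alpha\ge1.$$

Then the saving $S$ is as follows.

| Side information | $r=\infty$ | $r<\infty$ |
|---|---|---|
| $D\ge1$ days late | $\dfrac{\ln N}{2D}$ | $\ln N-\inf_{\alpha\ge1}\dfrac{\ln N+D\ln M_\alpha}{\alpha}$ |
| Noisy, $c$ nats per day | $\sqrt{2c\ln N}$ | $(1-1/\alpha_c)\ln N$, where $M_{\alpha_c}=e^c$ |

The bounds of [1] use the path weightings of Willems [3] and of Shamir and Merhav [4]. Their first-order cost is unavoidable without side information [5]. Later work lowers the computational cost [6] or admits drifting competitors [7], and is subject to the same lower bound.

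Side information is observed exactly and on time in [2] and [8], and its value in stochastic markets is bounded in [9]. Delay and noise have been studied for individual sequences [10], [11], but there they affect the outcomes. Liu, Attias and Roy [12] express minimax log-loss regret with adversarial contexts as a supremum of Shtarkov sums over context trees. We borrow their device of making the context a function of past outcomes. To our knowledge, none of the four entries above was known.

Several other ingredients have precedents. Extra prior mass near the boundary of the simplex is used in [13], where it affects only the constant term. Opening a small bet each day on a change beginning that day underlies the Shiryaev–Roberts statistic [14]. Protection on short windows at little cost against a default expert appears, for linear loss, in [15]. The Rényi form of the strong converse exponent of hypothesis testing is in [16].

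Section III states the results. Section IV constructs the portfolios, and Section V proves the lower bounds. Constants in $O(\cdot)$ depend only on $m$, $r$ and the noise level. Statements involving $N$ assume that it exceeds such a constant. We write $\operatorname{ll}(\ell)=\ln\ln(\ell+16)$, and $\mathrm{KL}$ denotes binary relative entropy.

## III. Performance Bounds

### A. Late Side Information

Let $y[t]\in\{0,1\}$ be arbitrary, and call a day with $y[t]=1$ an *alarm*. Alarms may be false and carry no date. For $i\le k$, let $t_i+D_i$ be the first alarm in $[t_i,t_{i+1})$, with $D_i=\infty$ if there is none.

Let $a_i$ be the number of alarms in segment $i$, or $1$ if there are none. Put $V_i=\ln(\ell_i/a_i)$. This is the saving from describing a transition by counting alarms instead of days. Define

$$S_\infty(V,D)=\frac V{2D},\qquad S_r(V,D)=V-\inf_{\alpha\ge1}\frac{V+D\ln M_\alpha}{\alpha}\quad(r<\infty),$$

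with $S_r(V,0)=V$ and $S_r(V,\infty)=0$ for all $r\le\infty$.

**Theorem 1:** For each $r\le\infty$ there is a sequential strategy, depending only on $r$ and $\mathcal B$, such that for all $n$, all prices of range $r$, all $y$ and all $\mathcal T$,

$$R\le\sum_{i=1}^{k+1}\Big(\frac\nu2\ln\ell_i+O(\operatorname{ll}(\ell_i))\Big)+\sum_{i=1}^k\big(\ln\ell_i-S_r(V_i,D_i)\big).$$

The strategy needs neither the horizon, nor the delays, nor the false alarm rate. Since $S_r\ge0$, misleading alarms leave the usual first-order guarantee intact.

**Theorem 2:** Let $k\le A\le n$, let $D\ge0$ be an integer, and put $V=\ln(n/A)$. Consider all prices of range $r$ and all pairs $(\mathcal T,y)$ with $k$ transitions, at most $A$ alarms, and every $D_i\le D$. The minimax regret over this set is

$$R_0-kS_r(V,D)\pm O(k\ln\ln N).$$

With no false alarms, $V=\ln N$. In an unrestricted market, each additional segment then costs $\frac{m-1}2\ln N$ if announced on time, $\frac m2\ln N$ if announced one day late, and $\frac{m+1}2\ln N$ if never announced.

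For $r<\infty$, the inequality $M_\alpha\ge r^\alpha/(1+r)$ shows that $S_r=V-D\ln r$ when $D\le V/\ln(1+r)$. Also, $\ln M_\alpha$ is convex, vanishes at $\alpha=1$, and has slope

$$I_r=\frac{r-1}{r+1}\ln r$$

there. Hence $S_r(V,D)>0$ exactly when $D<V/I_r$.

### B. Noisy Side Information

Label the segments alternately by $\sigma_i\in\{1,2\}$, with $\sigma_1=1$. Let $y[t]$ be the current label, flipped independently with probability $\epsilon\in(0,1/2)$. Put $\omega=\ln\frac{1-\epsilon}{\epsilon}$ and $c=(1-2\epsilon)\omega$.

Prices and path are arbitrary but are fixed before the noise is drawn. A very short segment leaves almost no trace in $y$, so we require $\ell_i\ge\ln^2N$. The strategy may depend on $N$ and $\epsilon$.

**Theorem 3:** In this setting the minimax expected regret is

$$R_0-k\sqrt{2c\ln N}\pm O(k\ln\ln N)\qquad\text{if }r=\infty,$$

$$R_0-k\Big(1-\frac1{\alpha_c}\Big)\ln N\pm O\big(k\sqrt{\ln N}\big)\qquad\text{if }r<\infty,$$

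where $\alpha_c>1$ solves $M_{\alpha_c}=e^c$.

Thus, for large $N$, any fixed delay is preferable to any fixed amount of noise. In an unrestricted market, even nearly perfect labels remove only a vanishing fraction of the transition path regret.

### C. Limits of Path Weighting

**Proposition 4:** Let $k=A=1$ and $1\le D\le n/3$.

(a) Let $r=\infty$. Suppose each $\hat b[t]$ is a convex combination, with arbitrary causal weights, of Dirichlet$(1/2,\dots,1/2)$ universal portfolios started on days $s\le t$. Then the worst-case regret is at least $R_0-O(1)$.

(b) Let $r<\infty$ and $m=2$, and let $\mathcal B$ be the pure strategies. Suppose the wealth is a weighted average of the wealths of sequences of pure portfolios, where the weight of each prefix of length $t$ depends only on $y[1],\dots,y[t]$. Then the worst-case regret is at least $\min\{D\ln r,\ln(n/D)\}-O(1)$.

These cases include the algorithms of [1] for the two classes, with any causal alarm-dependent path weights. For example, daily price limits of $\pm10\%$ give $r=11/9$. To first order, an alarm then becomes useless to a weighting as in (b) after about $5\ln n$ days. The strategy of Theorem 1 profits from it for about $50\ln n$ days.

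## IV. Construction of the Universal Portfolios

### A. The Portfolio Within a Segment

For CRPs, let $\mu$ be the law of $\phi e_j+(1-\phi)\bar b$. Here $j$ is uniform, $\bar b$ is Dirichlet$(1/2,\dots,1/2)$ on the other $m-1$ stocks, and $\phi$ is independent with density $1/(\phi\ln^2(e/\phi))$ on $(0,1]$. For pure strategies, let $\mu$ be uniform on $\mathcal B$.

Let $\tilde b_s$ be the $\mu$-weighted universal portfolio started on day $s$. Its wealth is $\tilde W[s,t)=\int W_b[s,t)\,\mu(db)>0$.

**Lemma 1:** For the CRP prior, let $t-s\le2\ell$, and let the smallest entry of $b$ be $e^{-\xi}\ge1/(2m\ell)$. Then

$$\ln\frac{W_b[s,t)}{\tilde W[s,t)}\le\frac{m-1}2\ln\ell-\frac\xi2+O(\operatorname{ll}(\ell)).$$

*Proof:* Both wealths are multilinear in the price vectors, so it suffices to treat sequences of unit vectors. Let $p=b_j=e^{-\xi}\le1/2$, and suppose $e_j$ occurs $h$ times in the $L=t-s$ days. The $j$th component of $\mu$ has weight $1/m$, and its wealth factors into an integral over $\bar b$ and one over $\phi$.

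By [2, Th. 2], the Dirichlet$(1/2)$ portfolio on $m-1$ stocks is within a factor $2(L+1)^{(m-2)/2}$ of every CRP over at most $L$ days. This handles $\bar b$.

Put $\delta=p/(2\sqrt{1+Lp})$. Restrict $\phi$ to $[p,p+\delta]$ if $h\ge Lp$, and to $[p-\delta,p]$ otherwise. On this interval $\phi(1-\phi)\ge p/8$, and monotonicity in $h$ gives

$$\ln\frac{\phi^h(1-\phi)^{L-h}}{p^h(1-p)^{L-h}}\ge-L\,\mathrm{KL}(p\|\phi)\ge-\frac{L\delta^2}{\phi(1-\phi)}\ge-2.$$

The interval has prior mass at least $[3\sqrt{1+Lp}\,\ln^2(2e/p)]^{-1}$. Since $1+Lp\le(2m+2)\ell p$, multiplying the factors proves the lemma. ∎

Replacing $b$ by its *smoothing* $(\ell b+\mathbf 1/m)/(\ell+1)$ makes every entry at least $1/(2m\ell)$. It costs at most $2$ in log-wealth over $2\ell$ days. Therefore, for either class, every $b\in\mathcal B$ and $t-s\le2\ell$,

$$\ln W_b[s,t)\le\ln\tilde W[s,t)+\frac\nu2\ln\ell+O(\operatorname{ll}(\ell)).\tag{1}$$

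### B. Accounts and Options

An *account* opened on day $s$ divides its capital among *plans*. A plan invests causally, without net short positions. On later days it may withdraw capital to open a new account. The strategy starts with one account and holds the sum of all positions.

The types of plan in use receive equal shares. Within a type, each positive integer parameter $j$ has weight

$$w(j)=\frac1{\log_2(j+1)}-\frac1{\log_2(j+2)},\qquad-\ln w(j)\le\ln j+O(\operatorname{ll}(j)).$$

Three types simply follow $\tilde b_s$:

- The *holding plan* never withdraws.
- The *calendar plan* $j$ withdraws everything on day $s+j$.
- The *alarm plan* $j$ withdraws everything at the $j$th alarm after day $s$.

To bound the regret, fix the best $b_i$ for each segment, smoothed with $\ell=\ell_i$ if $r=\infty$. Let $X[s,t)$ be the wealth of this switching competitor on $[s,t)$. We follow one chain of accounts, opened on days $s_0=1$ and $s_i\in[t_i,t_{i+1})$.

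The *loss* of account $i\le k$ is $\ln X[s_{i-1},s_i)$ minus the logarithm of the capital it passes on per unit received. The last account uses the holding plan and loses at most $\frac\nu2\ln\ell_{k+1}+O(\operatorname{ll}(\ell_{k+1}))$ by (1). The regret is at most the sum of the losses plus $O(k+1)$.

The remaining plans use options. Measure capital in units of $\tilde W[s,t)$, so that money held in $\tilde b_s$ has constant value. One unit placed in $\tilde b_u$ on day $u$ is worth, after $j$ days,

$$Z_u(j)=\frac{\tilde W[s,u)\,\tilde W[u,u+j)}{\tilde W[s,u+j)}.\tag{2}$$

Given integers $G,d\ge1$, put $\zeta=(1-1/r)/(2d+4)$. An *option* opened on day $u$ starts with value $\zeta/G$. It is closed at the start of day $u+d$, with value $U_u$. If $r=\infty$, it holds $\tilde b_u$, so $U_u=\zeta Z_u(d)/G$.

If $r<\infty$, fix also $\alpha\ge1$ and put

$$\lambda=\frac{r^\alpha-r^{-\alpha}}{(r-1/r)M_\alpha}\le\frac r{r-1}.$$

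The option holds the leveraged position $\tilde b_s+\lambda(\tilde b_u-\tilde b_s)$ until its value is first at least $\zeta$. From then on it holds $\tilde b_u$.

**Lemma 2:** For $r<\infty$, with $Z=Z_u(d)$ and $K=(GM_\alpha^d)^{1/\alpha}$,

$$U_u\ge\frac\zeta r\min\{(Z/K)^\alpha,\ Z/K\}.$$

*Proof:* Each daily factor $z$ of $Z_u$ lies in $[1/r,r]$. The chord of $z^\alpha$ over this interval is $M_\alpha(1+\lambda(z-1))$. So a leveraged day multiplies the value by $1+\lambda(z-1)\ge z^\alpha/M_\alpha>0$. If all $d$ days are leveraged, then $U_u\ge\zeta(Z/K)^\alpha$.

Otherwise, suppose the value first reaches $\zeta$ after $j$ days. If $j\ge1$, it was below $\zeta$ a day earlier, so $Z_u(j-1)<K$ and $Z_u(j)\le rK$. The last inequality also holds for $j=0$. Hence $U_u\ge\zeta Z/Z_u(j)\ge\zeta Z/(rK)$. ∎

A *hedge* with unit capital sets aside $\zeta$ to open one option on each of $G$ consecutive days. The other $1-\zeta$ forms a *reserve*, which receives the closing values. All idle money follows $\tilde b_s$.

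For $r<\infty$, at most $d$ options are open at once, and together they are short at most $d\lambda\zeta\le1/2$ in $\tilde b_s$. Thus, for every $r$, the net position is nonnegative whenever the reserve is at least $1/2$.

### C. Late Side Information

*Proof of Theorem 1:* Write $\ell,V,D$ for $\ell_i,V_i,D_i$. It suffices to show that account $i\le k$ loses at most

$$\Big(\frac\nu2+1\Big)\ln\ell-S_r(V,D)+O(\operatorname{ll}(\ell)).\tag{3}$$

A calendar plan with $j\le\ell$ gives $s_i=t_i$. If $D<\infty$, an alarm plan with $j\le a_i+1$ gives $s_i=t_i+D$.

*Case $r=\infty$.* We use only the three basic types. Let $e^{-\xi}$ be the smallest entry of $b_i$. By Lemma 1, the calendar plan loses at most

$$\frac{m+1}2\ln\ell-\frac\xi2+O(\operatorname{ll}(\ell)).\tag{4}$$

This proves (3) if $D>\ell$, since then $S_\infty\le1/2$. Suppose $D\le\ell$. Every $x$ satisfies $b_i^Tx\ge e^{-\xi}b_{i+1}^Tx$, so keeping $b_i$ for $D$ extra days costs at most $D\xi$. By Lemma 1, the alarm plan loses at most

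$$\frac{m+1}2\ln\ell-V+\Big(D-\frac12\Big)\xi+O(\operatorname{ll}(\ell)).\tag{5}$$

Use (5) if $D=0$ or $\xi<V/D$, and (4) otherwise. Either way (3) holds.

*Case $r<\infty$.* By (1), the calendar plan suffices when $S_r=0$, and the alarm plan suffices when $D=0$. There remains the range $1\le D<V/I_r$.

We add a type with parameters $(g,h,d)$. Put $G=2^{g-1}$, and call a day $t\ge s$ a *tick* if it is an alarm or $G$ divides $t-s$. The plan follows $\tilde b_s$ until the $h$th tick and starts a hedge on that day. It withdraws everything at the first later alarm. Its $\alpha$ brings $\ln K$ within $1$ of its infimum.

Choose $d=D$ and $e^V\le G<2e^V$. Let the $h$th tick be the last one not after $t_i$. Then $h\le1+\ell/G+a_i\le3a_i$, so the plan's weight costs $\ln a_i+O(\operatorname{ll}(\ell))$.

This plan opens an option on day $t_i$ and withdraws on day $t_i+D$. Its value then is at least $\zeta Z/(rK)$, where $Z=Z_{t_i}(D)$. Indeed, Lemma 2 gives this if $Z\ge K$, and the reserve gives it otherwise. By (2), one unit of the plan's capital has become at least

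$$\frac{\zeta}{rK}\,\tilde W[s_{i-1},t_i)\,\tilde W[t_i,t_i+D).$$

Apply (1) to both factors. The second costs only $O(\ln(D+1))=O(\operatorname{ll}(\ell))$. Finally, $\ln K\le V-S_r(V,D)+2$ and $\ln a_i+V=\ln\ell$, which gives (3). ∎

*Proof of the upper bound in Theorem 2:* We have $S_r(V_i,D_i)\ge S_r(V_i,D)$. Every segment but the first contains an alarm, so $\sum_{i\le k}a_i\le A$.

The function $(u,v)\mapsto u-S_r(u-v,D)$ is an infimum of affine functions with nonnegative coefficients. It is therefore concave and nondecreasing. Jensen's inequality at the points $(\ln\ell_i,\ln a_i)$ bounds the second sum in Theorem 1 by $k(\ln N-S_r(V,D))$. By concavity, the first sum is at most $(k+1)\frac\nu2\ln N+O(k\ln\ln N)$. ∎

### D. Noisy Side Information

Here the proceeds of each option are staked on the labels seen during its life. The evidence from prices and the evidence from labels then multiply.

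*Proof of the upper bounds in Theorem 3:* Put $G=\lceil N\rceil$, and use $\alpha=\alpha_c$ if $r<\infty$. Each account carries a label. The first has label $1$, and each withdrawal opens an account with the other label.

We use holding plans, calendar plans, and *wager plans* $(h,d)$. A wager plan runs a hedge with options opened on the days $s+(h-1)G\le u<s+hG$. Let $\Lambda_u$ be the likelihood ratio of $y[u],\dots,y[u+d-1]$ for the other label against the account's own. After closing option $u$, the plan withdraws

$$F_u=\min\Big\{\zeta,\ \frac{(U_u+\zeta/G)\Lambda_u}{\ln N}\Big\}$$

from the reserve, provided at least $1/2$ remains.

The days $s_i$ of our chain will depend only on the prices and the path. When account $i$ uses a wager plan, we choose $h\le1+\ell_i/N$ so that an option opens on day $t_i$. We take $d=O(\ln N)$ as specified below and set $s_i=t_i+d$. The length restriction ensures $d<\min\{\ell_i,\ell_{i+1}\}$. The plan's weight costs $O(\ln\ln N+\ell_i/N)$. For $\Lambda=\Lambda_{t_i}$,

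$$E\ln\Lambda=cd,\qquad\operatorname{Var}(\ln\Lambda)=O(d),\qquad|\ln\Lambda|\le\omega d.\tag{6}$$

*The withdrawal $F_{t_i}$ is made with probability at least $1-1/\ln N$.* For $u\le t_i-d$ we have $E\Lambda_u=1$, and $U_u$ does not depend on the noise. By Markov's inequality, with the stated probability these $u$ satisfy $\sum F_u\le\sum(U_u+\zeta/G)$. The remaining requests up to and including $F_{t_i}$ total at most $d\zeta$. Paying $F_{t_i}$ therefore leaves at least $1-2\zeta-d\zeta\ge1/2$.

If the withdrawal is not made, we follow the calendar plan ending on the same day. In both cases below, its loss bound and that of the wager plan are $O(\ln N+\ln\ell_i)$ in absolute value. This event thus adds $O(1+\ell_i/N)$ to the expected loss, and we may compute as if $F_{t_i}$ were always paid.

*Case $r=\infty$.* Put $S=\sqrt{2c\ln N}$ and $C=c+\omega/2$, and let $e^{-\xi}$ be the smallest entry of $b_i$. If $\xi/2\ge S-C$, use the calendar plan with $s_i=t_i$. By (4), it saves $S-C$.

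Otherwise use the wager plan with $d=1+\lfloor(S-C-\xi/2)/c\rfloor$. Then

$$S-C-\xi/2\le cd\le S-(\xi+\omega)/2.$$

Since $v(S-v/2)\le S^2/2$ for all $v$, we obtain $d(\xi+\omega)\le\ln N$. By (6), $e^{-d\xi}\ge\Lambda/G$ for every noise outcome. With $s=s_{i-1}$, the capital passed on per unit of the plan is at least

$$\frac\zeta{\ln N}\min\Big\{\tilde W[s,t_i+d),\ \frac\Lambda G\,\tilde W[s,t_i)\,\tilde W[t_i,t_i+d)\Big\}.$$

We have $W_{b_i}[s,t_i+d)\ge e^{-d\xi}X[s,t_i+d)$. By Lemma 1 and (1), the logarithm of each term in the minimum is therefore at least

$$\ln X[s,t_i+d)-\frac\nu2\ln\ell_i+\frac\xi2+\ln\frac\Lambda G-O(\operatorname{ll}(\ell_i)+\ln\ln N).$$

By (6), the expected saving is $\xi/2+cd\ge S-C$. With either plan, the expected loss is at most $(\frac\nu2+1)\ln N-S+O(\ln\ln N+\ell_i/N)$.

*Case $r<\infty$.* Let $d$ be the first $j\ge1$ for which $Z_{t_i}(j)\ge G^{1/\alpha}$ or $e^{cj}\ge G$. Then $Z=Z_{t_i}(d)\le rG^{1/\alpha}$. Moreover,

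$$U_{t_i}+\zeta/G\ge(\zeta/r)e^{-cd}.$$

This is immediate if $e^{cd}\ge G$. Otherwise $Z/K\ge e^{-cd/\alpha}$, because $M_\alpha=e^c$, and Lemma 2 applies. Consequently,

$$F_{t_i}\ge\frac\zeta{r\ln N}\min\{1,\Lambda e^{-cd}\},$$

and (6) gives $E\ln F_{t_i}\ge-O(\sqrt{\ln N})$. By (2), the capital passed on is $(F_{t_i}/Z)\,\tilde W[s_{i-1},t_i)\,\tilde W[t_i,t_i+d)$. By (1), the expected loss is at most $(\frac\nu2+\frac1\alpha)\ln N+O(\sqrt{\ln N}+\ell_i/N)$.

In both cases, sum over $i$ and use $\sum\ell_i/N=k$. ∎

### E. Algorithmic Description

For $r=\infty$, the strategy of Theorem 1 runs on the linear transition diagram of [1], [3]. State $s$ holds $\tilde b_s$. On day $t>s$ it keeps the fraction $\pi_s(t)/\pi_s(t-1)$ of its wealth and passes the rest to state $t$, where

$$3\pi_s(t)=1+\frac1{\log_2(t-s+2)}+\frac1{\log_2\big(2+\sum_{u=s+1}^ty[u]\big)}.$$

Combining the states takes $O(t)$ operations per day, as in [1]. We make no claim about the computational cost of the strategies that use options.

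## V. Lower Bounds

### A. A Family of Distinguishable Sequences

We use $m$ price vectors $v_1,\dots,v_m$ of range $r$ with $\sum_zv_z=\mathbf 1$. A portfolio $b$ then defines a distribution $\theta(z)=b^Tv_z$ on $\{1,\dots,m\}$, and its wealth is a likelihood.

Fix an integer $d=O(\ln N)$. We need finite sets $\Theta_1,\dots,\Theta_{k+1}$ of such distributions, arising from $\mathcal B$, and sets $B_1,\dots,B_k$ of words of length $d$. With $\sigma_i$ alternating as before, they must satisfy the following.

1. For a constant $\delta>0$, every $\theta\in\Theta_i$ has $\theta(\sigma_i)-\theta(3-\sigma_i)\ge\delta$.
2. Distinct $\theta,\theta'\in\Theta_i$ have $\|\sqrt\theta-\sqrt{\theta'}\|_2\ge8\sqrt{m/N}$.
3. The set $B_i$ has probability at most $\gamma$ under each member of $\Theta_i$, and at least $\beta$ under each member of $\Theta_{i+1}$.

For $d=0$, let $B_i$ consist of the empty word, with $\beta=\gamma=1$.

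*Unrestricted market.* Take $v_z=e_z$ and $\eta=1/(4m(d+1))$, and fix $\xi\ge0$. Let $\Theta_i$ consist of the $\theta$ for which, for each $z\ne\sigma_i$, we have $\theta(z)\le\eta$ and $\sqrt{\theta(z)}$ is a multiple of $8\sqrt{m/N}$. For $i\le k$, require also $\theta(\sigma_{i+1})\le\eta e^{-\xi}$. Let $B_i$ be the single word made of $d$ copies of $\sigma_{i+1}$.

The three conditions hold with $\delta=1/2$, $\beta=3/4$ and $\gamma=e^{-d\xi}$. Counting grid points gives

$$\sum_i\ln|\Theta_i|\ge(k+1)\frac\nu2\ln N-\frac{k\xi}2-O(k\ln\ln N).\tag{7}$$

*Bounded market.* Put $q=r/(1+r)$ and $\bar q=1-q$. Let $\eta=\eta_0/(d+1)$ for a small constant $\eta_0$, and put $\kappa=1-(m-2)\eta$. Define distributions

$$P_1=(\kappa q,\kappa\bar q,\eta,\dots,\eta),\qquad P_2=(\kappa\bar q,\kappa q,\eta,\dots,\eta),$$

$$P_j=\frac{P_1+P_2}2+\eta\Big(1-\frac1r\Big)\Big(\frac{e_1+e_2}2-e_j\Big),\qquad j\ge3.$$

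The vectors $v_z=(P_1(z),\dots,P_m(z))$ have range $r$ and sum to $\mathbf 1$. For $\theta=\sum_jb_jP_j$ we have

$$\theta(j)=\eta-\eta(1-1/r)b_j\quad(j\ge3),\qquad\theta(1)-\theta(2)=\kappa(q-\bar q)(b_1-b_2).$$

Hence $\|b-b'\|_\infty\le O(1/\eta)\,\|\sqrt\theta-\sqrt{\theta'}\|_2$.

For CRPs, obtain $\Theta_i$ by letting each $b_j$, $j\ne\sigma_i$, run over a grid in $[0,\eta]$. The mesh is a large constant times $1/(\eta\sqrt N)$. For pure strategies, take $\Theta_i=\{P_{\sigma_i}\}$. Condition 2 holds, and so does (7) with $\xi=0$.

For small $\eta_0$, condition 1 holds with $\delta=(q-\bar q)/2$. Also, $\theta(\sigma_i)/q$ and $\theta(3-\sigma_i)/\bar q$ are within $1/(2d+2)$ of $1$. So each word in $\{1,2\}^d$ has, within a factor $2$, its Bernoulli probability with parameters $q,\bar q$.

Given $u\in[0,1]$, let $B_i$ be the words in $\{1,2\}^d$ in which the count of $\sigma_{i+1}$ is a fixed integer nearest to $ud$. The standard bounds for a type class give condition 3 with

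$$\ln\frac1\beta=d\,\mathrm{KL}(u\|q)+O(\ln(d+2)),\qquad\ln\frac1\gamma=d\,\mathrm{KL}(u\|\bar q)-O(\ln(d+2)).\tag{8}$$

With $u_\alpha=q^\alpha\bar q^{\,1-\alpha}/M_\alpha$, direct expansion gives

$$\alpha\,\mathrm{KL}(u\|q)-(\alpha-1)\,\mathrm{KL}(u\|\bar q)=\mathrm{KL}(u\|u_\alpha)-\ln M_\alpha.\tag{9}$$

*Placing the transitions.* Let $\Delta$ be the least even integer at least $\max\{2d,4\delta^{-2}\ln(12N)\}$. Cut time into $2k+1$ *frames*, each of $H_0=\lfloor n/((2k+1)\Delta)\rfloor$ *blocks* of length $\Delta$. Leftover days join the last segment. Each frame has at least $N/4$ days.

Given $H\le H_0$, let $t_i$ be the first day of one of the first $H$ blocks of frame $2i$. A block of frame $2i$ is a *hit* if its first $d$ outcomes form a word of $B_i$. Let $P_{\mathcal T,\theta}$ draw the outcomes independently, using $\theta_i\in\Theta_i$ on segment $i$.

**Lemma 3:** Let $a\ge1$ be an integer with $a\ge4(H-1)\gamma$. There are pairwise disjoint sets $\mathcal G_{\mathcal T,\theta}$ of outcome sequences with

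$$P_{\mathcal T,\theta}(\mathcal G_{\mathcal T,\theta})\ge\beta^k4^{-k-1}.$$

On $\mathcal G_{\mathcal T,\theta}$, the block starting at $t_i$ is among the first $a$ hits of frame $2i$, for every $i\le k$.

*Proof:* Impose four requirements on segment $i$.

- If $i\ge2$, its first $d$ outcomes lie in $B_{i-1}$.
- In the second half of each of its blocks, $\sigma_i$ occurs more often than $3-\sigma_i$.
- The empirical distribution $\hat\theta$ of frame $2i-1$ satisfies $\|\sqrt{\hat\theta}-\sqrt{\theta_i}\|_2<4\sqrt{m/N}$.
- If $i\le k$, frame $2i$ has fewer than $a$ hits before $t_i$.

The first has probability at least $\beta$. It is independent of the others, since it concerns different days.

The second fails with probability at most $3Ne^{-\Delta\delta^2/4}\le1/4$, by Hoeffding's inequality. For the third,

$$E\big\|\sqrt{\hat\theta}-\sqrt{\theta_i}\big\|_2^2\le\sum_{z:\,\theta_i(z)>0}\frac{\operatorname{Var}\hat\theta(z)}{\theta_i(z)}\le\frac{4m}N.$$

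By Markov's inequality, the third and fourth each fail with probability at most $1/4$. The segments are independent, so the probability bound follows.

The second requirement determines $\mathcal T$ from the outcomes, and the third determines $\theta$. Hence the sets are disjoint. ∎

### B. Late Side Information

*Proof of the lower bound in Theorem 2:* Take $d=\min\{D,\lceil C_0\ln N\rceil\}$, where $C_0=1$ if $r=\infty$ and $C_0=1/I_r$ otherwise. Since $V\le\ln N$, we have $S_r(V,d)\le S_r(V,D)+1/2$. Put

$$a=\lfloor A/k\rfloor\ge Ne^{-V}/2,\qquad H=\min\{H_0,\ 1+\lfloor a/(4\gamma)\rfloor\}.$$

In each even frame, sound an alarm $d$ days after the start of each of the first $a$ hits. These alarms are functions of past outcomes. The wealth $Q$ of any strategy is therefore a probability distribution on outcome sequences.

There are at most $A$ alarms, and on $\mathcal G_{\mathcal T,\theta}$ every $D_i$ equals $d$. If the worst-case regret is $\rho$, then $Q\ge e^{-\rho}P_{\mathcal T,\theta}$ on this set. Summing over the disjoint sets gives

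$$\rho\ge\sum_i\ln|\Theta_i|+k\ln(H\beta)-(k+1)\ln4.$$

Now $H\ge\frac N{8\Delta}\min\{1,e^{-V}/\gamma\}$. By (7),

$$\rho\ge R_0-k\Big[\frac\xi2+\ln\frac1\beta+\Big(V-\ln\frac1\gamma\Big)^+\Big]-O(k\ln\ln N).$$

If $d=0$, take $\xi=0$, and the bracket equals $V$. If $r=\infty$ and $d\ge1$, take $\xi=V/d$, and the bracket is $V/(2d)+O(1)$.

If $r<\infty$, choose $u$ optimally in (8). Up to $O(\ln\ln N)$, the bracket is

$$\min_{u\in[0,1]}\max_{\tau\in[0,1]}\Big[d\,\mathrm{KL}(u\|q)+\tau\big(V-d\,\mathrm{KL}(u\|\bar q)\big)\Big].$$

The expression is continuous, convex in $u$ and affine in $\tau$, so the minimum and maximum commute. For $\tau=1-1/\alpha$, identity (9) shows that the minimum over $u$ is $V-(V+d\ln M_\alpha)/\alpha$. The endpoint $\tau=1$ follows by continuity. The value is therefore $S_r(V,d)$. ∎

### C. Noisy Side Information

*Proof of the lower bounds in Theorem 3:* Take $H=H_0$ and $a=\lceil4H_0\gamma\rceil\le1+4N\gamma$. Draw $(\mathcal T,\theta)$ uniformly. Then draw the outcome sequence $z$ from $P_{\mathcal T,\theta}$ conditioned on $\mathcal G_{\mathcal T,\theta}$, and finally draw the noise. All segments have length at least $N/4\ge\ln^2N$. Let $Q(z,y)$ be the wealth of the strategy.

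We build a causal predictor of $y$, which guesses the current label and applies the noise law to its guess. Outside the even frames, the label is known.

In frame $2i$, the predictor has parameters $f\in\{0,\dots,d\}$ and $j\ge1$. It counts the hits whose first $d$ observed labels include at least $f$ copies of $\sigma_{i+1}$. It guesses $\sigma_i$ until the first $d$ days of the $j$th such hit have passed, and $\sigma_{i+1}$ afterward.

Let $Q'(z,y)$ be the mixture of the resulting probabilities of $y$, with weight $1/((d+1)j(j+1))$ in each even frame. For fixed parameters, the strategy and the predictor together define a distribution on $(z,y)$. Hence $\sum_{z,y}QQ'=1$.

By disjointness, $z$ determines $(\mathcal T,\theta)$. The true probability of $(z,y)$ is therefore

$$\frac{P_{\mathcal T,\theta}(z)\,P(y\mid\mathcal T)}{H_0^k\,P_{\mathcal T,\theta}(\mathcal G_{\mathcal T,\theta})\prod_i|\Theta_i|}.$$

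Its relative entropy with respect to $QQ'$ is nonnegative. Since $R\ge\ln(P_{\mathcal T,\theta}(z)/Q)$, Lemma 3 gives

$$ER\ge\sum_i\ln|\Theta_i|+k\ln(H_0\beta)-O(k)-E\ln\frac{P(y\mid\mathcal T)}{Q'}.\tag{10}$$

To bound the last term, keep one component of $Q'$. In frame $2i$, let $f$ be the count observed in the block starting at $t_i$, and let $J$ be the rank of that block among the counted hits. This component guesses wrongly on exactly the $d$ days from $t_i$. These days contribute $\ln\Lambda$, which is distributed as in (6).

At most $a-1$ hits precede $t_i$. Given $z$ and $f$, each is counted with probability at most $\min\{1,1/\Lambda\}$, by Markov's inequality applied to its own likelihood ratio. So $E[J\mid z,f]\le1+a\min\{1,1/\Lambda\}$. By Jensen's inequality, the frame contributes at most $cd+\ln(d+1)+\Gamma$, where

$$\Gamma=2E\ln\big(2+a\min\{1,1/\Lambda\}\big).$$

Together, (7) and (10) yield

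$$ER\ge R_0-k\Big[\frac\xi2+\ln\frac1\beta+cd+\Gamma\Big]-O(k\ln\ln N).$$

For $r=\infty$, take $\xi=\sqrt{2c\ln N}$ and $d=\lceil(\ln N)/\xi\rceil$. Then $\gamma\le1/N$, so $\Gamma=O(1)$. The bracket is $\sqrt{2c\ln N}+O(1)$.

For $r<\infty$, take $u=u_{\alpha_c}$ and $d=\lceil(\ln N)/(c+\mathrm{KL}(u\|\bar q))\rceil$. By (8), $\ln a\le cd+O(\ln(d+2))$, so (6) gives $\Gamma=O(\sqrt d)$. By (9),

$$c+\mathrm{KL}(u\|q)=(1-1/\alpha_c)\big(c+\mathrm{KL}(u\|\bar q)\big).$$

The bracket is thus $(1-1/\alpha_c)\ln N+O(\sqrt{\ln N})$.

In each case, some fixed path and price sequence has expected regret at least this average. ∎

### D. Path Weightings

*Proof of Proposition 4:* In both parts the transition is on day $\tau$, the alarm is on day $\tau+D$, and the competitor has wealth $1$.

(a) Let $x[t]=e_1$ before $\tau$ and $x[t]=e_2$ from $\tau$ on. A Dirichlet$(1/2)$ portfolio that has seen a stock win at most $j$ times gives it weight at most $(j+\frac12)/(j+\frac m2)$. The product of these numbers over $j<t$ is $O(t^{-(m-1)/2})$.

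Let $Y_t$ be the strategy's wealth after $t-1$ days of $e_1$ with no alarm. Its wealth after day $\tau$ is at most $Y_\tau-Y_{\tau+1}$. Over $n/3<\tau\le2n/3$, these differences sum to $O(n^{-(m-1)/2})$, so one of them is $O(n^{-(m+1)/2})$. The remaining days multiply the wealth by $O(n^{-(m-1)/2})$. The regret is at least $m\ln n-O(1)=R_0-O(1)$.

(b) Let $x[t]=(1,1/r)$ before $\tau$ and $x[t]=(1/r,1)$ from $\tau$ on. Consider the $H=\lfloor(n-2)/D\rfloor$ disjoint windows $[\tau,\tau+D)$ with $\tau=2,2+D,\dots$. Wealth never increases, so we may stop at the end of the window. Until then the weights are those for $y\equiv0$, whatever $\tau$ is.

Fix a sequence of pure portfolios. A window in which it never holds stock 2 gives wealth at most $r^{-D}$. The $j$th window in which it does hold stock 2 gives at most $r^{-(j-1)}$, because of the earlier such windows. Its average wealth over $\tau$ is therefore at most

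$$r^{-D}+\frac r{(r-1)H}.$$

The same bound holds for the weighted average, and hence for some $\tau$. ∎

## VI. Conclusion

We determined how much of the transition path regret of [1] is removed by late or noisy side information, in unrestricted and in bounded markets.

In an unrestricted market, only portfolios that nearly omit a stock are badly exposed while a report is awaited. These portfolios are cheap to learn, and the balance between the two effects gives the laws $(\ln N)/(2D)$ and $\sqrt{2c\ln N}$. In a bounded market, the optimal savings are attained by capped leverage inside a long-only portfolio.

The exact lower-order terms, and the sharp dependence on a growing number of stocks, remain open.

## References

[1] S. S. Kozat and A. C. Singer, "Switching strategies for sequential decision problems with multiplicative loss with application to portfolios," *IEEE Trans. Signal Process.*, vol. 57, no. 6, 2009.

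[2] T. M. Cover and E. Ordentlich, "Universal portfolios with side information," *IEEE Trans. Inf. Theory*, vol. 42, no. 2, 1996.

[3] F. M. J. Willems, "Coding for a binary independent piecewise-identically-distributed source," *IEEE Trans. Inf. Theory*, vol. 42, no. 6, 1996.

[4] G. I. Shamir and N. Merhav, "Low-complexity sequential lossless coding for piecewise-stationary memoryless sources," *IEEE Trans. Inf. Theory*, vol. 45, no. 5, 1999.

[5] N. Merhav, "On the minimum description length principle for sources with piecewise constant parameters," *IEEE Trans. Inf. Theory*, vol. 39, no. 6, 1993.

[6] A. György, T. Linder, and G. Lugosi, "Efficient tracking of large classes of experts," *IEEE Trans. Inf. Theory*, vol. 58, no. 11, 2012.

[7] Y.-J. Zhang, Y.-X. Wang, P. Zhao, and K. Jamieson, "Universal dynamic portfolios," arXiv:2609.34643, 2026.

[8] A. Bhatt, J. J. Ryu, and Y.-H. Kim, "On universal portfolios with continuous side information," in *Proc. AISTATS*, 2023.

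[9] A. R. Barron and T. M. Cover, "A bound on the financial value of information," *IEEE Trans. Inf. Theory*, vol. 34, no. 5, 1988.

[10] M. J. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Trans. Inf. Theory*, vol. 48, no. 7, 2002.

[11] T. Weissman and N. Merhav, "Universal prediction of individual binary sequences in the presence of noise," *IEEE Trans. Inf. Theory*, vol. 47, no. 6, 2001.

[12] Z. Liu, I. Attias, and D. M. Roy, "Sequential probability assignment with contexts: Minimax regret, contextual Shtarkov sums, and contextual normalized maximum likelihood," arXiv:2410.03849, 2024.

[13] Q. Xie and A. R. Barron, "Asymptotic minimax regret for data compression, gambling, and prediction," *IEEE Trans. Inf. Theory*, vol. 46, no. 2, 2000.

[14] A. N. Shiryaev, "On optimum methods in quickest detection problems," *Theory Probab. Appl.*, vol. 8, no. 1, 1963.

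[15] M. Kapralov and R. Panigrahy, "Prediction strategies without loss," in *Proc. NIPS*, 2011.

[16] I. Csiszár, "Generalized cutoff rates and Rényi's information measures," *IEEE Trans. Inf. Theory*, vol. 41, no. 1, 1995.
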